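# A Quadratic Gap between Online and Offline Gaussian Process Learning for Safe Consensus at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered online learning with Gaussian processes is used in consensus control to save training data. This paper determines how much data it needs as the noise level $\sigma$ tends to zero. We consider scalar agents with fixed gains, generic initial states and a squared exponential prior. They must stay within $\sigma\log^\alpha(1/\sigma)$ of the nominal consensus trajectory at all times, for a fixed $\alpha>0$. With $m=2\log(1/\sigma)/\log\log(1/\sigma)$, offline learning needs $\Theta(m)$ samples. Starting without data, the decentralized trigger of Dai et al. takes $(\frac12+o(1))m^2\log_2m$ samples per agent, and a higher threshold meets its accuracy guarantee with $(1+o(1))m^2$. No online scheme that starts without data succeeds with $o(m^2)$ samples, whatever its regression method, provided that each sample passes only $O(\log m)$ bits to the model besides the measured value. If all $N$ agents pool their samples and $\alpha>2$, the optimal total under the same proviso is $(1+o(1))m^2\log N/(2N)$, where $N\to\infty$ after $\sigma\to0$.

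## I. Introduction

Multi-agent systems often have to reach consensus although part of their dynamics is unknown. Gaussian process (GP) regression suits this task because its error bounds can be turned into safety guarantees. Since the cost of a GP grows with its data set, it is common to collect samples during operation, and only when a trigger asks for them.

Event-triggered GP learning was developed for feedback linearization in [2], and extended to backstepping in [3] and to cooperative learning in [4]. Dai et al. [1] gave a decentralized trigger for average consensus and proved an error bound proportional to the noise level, up to a confidence factor. In the simulations of [1] and [3], online learning uses fewer samples than an offline baseline. However, these comparisons do not show how many samples are necessary. Offline learning is known to be preferable in some cases because of computational delays [5], which is a different effect from the one studied here.

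Sample counts have been studied in safe exploration. The upper bounds in [6], [7] rest on the information gain argument of [8]. The lower bound in [7] is a reduction to GP bandits [9], where any point may be queried, so it does not measure the cost of sampling along a trajectory. For the squared exponential kernel, the orders of the effective dimension and information gain [10] and of the metric entropy [11] are known, but they do not involve a closed loop. Quadratic oversampling also appears in the stable approximation of analytic functions [12], [13]. There, however, the nodes are equispaced, and clustering them removes the loss in approximation.

In this paper, we show that safety causes a quadratic loss even when the nodes are chosen adaptively. The results are summarized below. They hold with probability tending to one as $\sigma\to0$, under Assumptions 1 and 2, for an error of at most $\sigma\log^\alpha(1/\sigma)$ at all times. The online lower bounds apply to the finite-label schemes of Definition 2.

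| Strategy | Samples | Range of $\alpha$ |
|---|---|---|
| Best offline design | $\Theta(m)$ | $\alpha>0$ |
| Trigger of [1] | $\sim\frac12m^2\log_2m$ per agent | $\alpha>0$ |
| Best decentralized scheme | $\Theta(m^2)$ per agent | $\alpha\ge1/2$ |
| Best scheme with pooled data | $\sim m^2\log N/(2N)$ in total, as $N\to\infty$ after $\sigma\to0$ | $\alpha>2$ |

Within this class, the sample count of [1] can therefore be improved by a factor of order $\log m$ and no more. The reason is that the unknown function holds order $m^2\log m$ nats of information above the noise. An offline sample can deliver order $m\log m$ of them. An agent that has been safe so far, however, can nearly predict its next measurement, which then delivers only $O(\log m)$ nats.

## II. Problem Setting and Preliminaries

Consider $N\ge2$ agents on a connected undirected graph with Laplacian $\mathcal L$, with dynamics
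$$\dot x_i=h(x_i)+f(x_i)+g(x_i)u_i,\qquad x_i\in\mathbb X .$$
Here $\mathbb X$ is a compact interval, $h$ and $g\neq0$ are known, and $f$ is unknown. The controller of [1] runs the auxiliary dynamics $\dot{\bar x}=-\bar c\mathcal L\bar x$ with $\bar x(0)=x(0)$, and compensates $f$ by a model $\hat f_i$. With gains $c,\bar c>0$, the error $\tilde x=x-\bar x$ obeys
$$\dot{\tilde x}=-c(\mathcal L+I)\tilde x+e,\qquad e_i=f(x_i)-\hat f_i(x_i),\qquad \tilde x(0)=0. \tag{1}$$
Since $\exp(-c\mathcal Lt)$ is a stochastic matrix,
$$\|\tilde x(t)\|_\infty\le\int_0^t\exp(-c(t-t'))\,\|e(t')\|_\infty\,dt' . \tag{2}$$

**Assumption 1.** The function $f$ is drawn from $\mathcal{GP}(0,\kappa)$ with $\kappa(x,x')=\exp(-(x-x')^2/2)$. A sample at $z$ returns $f(z)+w$, where $w\sim\mathcal N(0,\sigma^2)$ is independent of $f$, of the past and of the decision to sample.

This is the kernel used in the simulations of [1]. Other amplitudes and length scales reduce to it by rescaling state and time.

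**Assumption 2.** The initial states are distinct interior points of $\mathbb X$, and $(\mathcal Lx(0))_i\ne0$ for all $i$.

This holds for almost every $x(0)$. It provides $t_0\in(0,1]$ and $0<v\le V$ such that $v\le|\dot{\bar x}_i|\le V$ on $[0,t_0]$ for all $i$.

We fix the graph, the gains, $\mathbb X$ and $x(0)$, let $\sigma\to0$, and write
$$\Lambda=\log(1/\sigma),\qquad m=2\Lambda/\log\Lambda,\qquad\text{so that}\quad m\Lambda=\tfrac12m^2\log\Lambda .$$
Constants $C$ may depend on all fixed quantities, but not on $\sigma$. Estimates are meant for small $\sigma$, and *whp* means with probability tending to one.

**Definition 1.** A run is *$\epsilon$-safe* if it stays in $\mathbb X$ and $\|\tilde x(t)\|_\infty\le\epsilon$ for all $t\ge0$.

An $\epsilon$-safe run has ultimate average consensus error at most $\sqrt N\epsilon$. The bound of [1] is stated for $t\to\infty$, but its Lyapunov argument applies at all times because $\tilde x(0)=0$. Our lower bounds concern this all-time guarantee.

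**Definition 2.** A *scheme with label exponent $b\ge0$* is run by a pool of $P$ agents with a common log, which is initially empty. At the $k$-th event time $t_k$, a pool member $i_k$ appends a record $(\lambda_k,y_k)$. Here $y_k=f(x_{i_k}(t_k))+w_k$, and the label $\lambda_k$ comes from an alphabet of $O(\Lambda^b)$ letters. The choice of $(t_k,i_k,\lambda_k)$ may depend on $f$ and on the entire past. All maps are Borel, and the following hold.

1. On safe runs, the earlier records and $\lambda_k$ determine $i_k$ and a point $z_k$ with $|z_k-x_{i_k}(t_k)|\le\sigma$.
2. The model $\hat f_i$ of each pool member is a locally Lipschitz function determined by the current log.

The decentralized case is $P=1$. Agents outside the pool may use any models, and a scheme may be tailored to $\sigma$, $x(0)$ and the graph.

The definition does not require GP regression or an error certificate. It includes triggers that fire when the posterior variance reaches a threshold, with $b=0$, because the agent and the word "left" or "right" identify the location exactly. For $\epsilon=\sigma\Lambda^\alpha$, it also includes every trigger that fires within a given set of $\Lambda^{O(1)}$ instants and stores the state rounded to a multiple of $\sigma$. Some limit on labels is necessary, since a trigger that knows $f$ could otherwise write $f$ into its first record. The related capacity of event times to carry information is studied in [15].

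## III. Sample Complexity of Safe Learning with Gaussian Processes

### A. Gaussian Process Regression

For a design $Z=(z_1,\dots,z_n)$, let $K_Z$ be the kernel matrix, and let $\mu_Z$ and $s_Z$ be the posterior mean and standard deviation. We write $\mu_k,s_k$ when the first $k$ points are used. As in [8], twice the information gain is
$$D(Z)=\log\det(I+\sigma^{-2}K_Z)=\sum_{k=1}^n\log\big(1+s_{k-1}(z_k)^2/\sigma^2\big). \tag{3}$$
We also use the expansion $f=\sum_{j\ge0}\xi_j\varphi_j$, where $\varphi_j(x)=\exp(-x^2/2)x^j/\sqrt{j!}$ and the $\xi_j$ are independent standard normal variables. Put
$$p=\lceil2m\rceil,\qquad B(\psi)=\sup_{j\ge0}\frac{\max_{\mathbb X}|\psi^{(j)}|}{2^j\sqrt{j!}} .$$

**Lemma 1.** We have $\mathbb EB(f)^2\le C$, and $\mathbb EB(f-\mu_Z)^2\le C$ for every fixed $Z$. Polynomial interpolation of a smooth $\psi$ at $j\le3m$ nodes of $\mathbb X$, repetitions allowed, has error at most $B(\psi)\sigma^{j/m-o(1)}$ on $\mathbb X$.

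*Proof.* The variance of $f^{(j)}(x)$ is $(2j-1)!!\le2^jj!$, and conditioning can only reduce it. The inequality $\max\phi^2\le C\int_{\mathbb X}(\phi^2+\phi'^2)$ therefore gives $\mathbb E\max|\psi^{(j)}|^2\le C(j+1)2^jj!$ for both processes. Divide by $4^jj!$ and sum over $j$.

The interpolation error is at most $B(\psi)(2|\mathbb X|)^j/\sqrt{j!}$. By Stirling's formula, uniformly for $j\le3m$,
$$C^j/\sqrt{j!}=\exp\big(-j\Lambda/m+o(\Lambda)\big). \tag{4}$$
This proves the last claim. ∎

The orders in the next lemma are known for a fixed interval [10], [11]. We need the leading constants on unions of shrinking intervals.

**Lemma 2.** Fix $P\ge1$, $a\ge0$ and $C_0\ge1$, and let $m_a=mP/(P+2a)$.

1. Let $E$ consist of the points of $\mathbb X$ within $C_0\Lambda^{-a}$ of one of $P$ given points of $\mathbb X$. The class $\{\psi:B(\psi)\le\log\Lambda\}$ splits into at most $\exp(\frac12\Lambda m_a+o(m\Lambda))$ cells, each of diameter at most $\sigma$ in the supremum norm on $E$.
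2. Every design of at most $\Lambda^2$ points of $\mathbb X$ has $D(Z)\le(1+o(1))m\Lambda$.
3. Take $P$ intervals in $\mathbb X$ with lengths at least $\Lambda^{-a}/C_0$ and mutual distances at least $1/C_0$. If $s_Z\le\sigma\Lambda^{C_0}$ on them, then $D(Z)\ge\Lambda m_a-o(m\Lambda)$.
4. A set of functions of diameter at most $\sigma\Lambda^{C_0}$ on a fixed interval has prior probability at most $\exp(-\frac12m\Lambda+o(m\Lambda))$.

*Proof.* 1) Use Newton interpolation with $p$ nodes that cycle through the given points. The $j$-th coefficient has modulus at most $B(\psi)2^j/\sqrt{j!}$. On $E$, the $j$-th basis polynomial has modulus at most $C^j\Lambda^{-a\lfloor j/P\rfloor}$. By (4), the product of these bounds is at most $A_j=\exp(-j\Lambda/m_a+o(\Lambda))$.

Divide the range of the $j$-th coefficient into $\lceil4pA_j/\sigma\rceil$ equal parts. Within a resulting cell, the interpolants differ by at most $\sigma/2$ on $E$, and the remainders are at most $\sigma^{2-o(1)}$. The logarithm of the number of cells is at most
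$$\sum_{j<p}\Lambda(1-j/m_a)_++o(m\Lambda)=\tfrac12\Lambda m_a+o(m\Lambda).$$

2) The same expansion with $a=0$ writes $f(Z)$ as a sum of $p+1$ random vectors. Hence $K_Z$ is dominated by $p+1$ times the sum of their covariances. For $j<p$, the $j$-th covariance has rank at most one and trace at most $\exp(-2j\Lambda/m+o(\Lambda))$. The covariance of the remainder has trace at most $\sigma^{4-o(1)}$. Since $A\mapsto\log\det(I+A)$ is monotone and subadditive on positive semidefinite matrices,
$$D(Z)\le\sum_{j<p}2\Lambda(1-j/m)_++o(m\Lambda)=m\Lambda+o(m\Lambda).$$

3) Let $U$ contain $r=\lceil m_a/P\rceil$ equispaced points spanning each interval, and put $u=rP$. Keeping the first $u$ terms of $\kappa(x,x')=\sum_j\varphi_j(x)\varphi_j(x')$ and using the Vandermonde determinant gives
$$\det K_U\ge C^{-u}\,\frac{\prod_{z\in U}\prod_{z'\in U\setminus\{z\}}|z-z'|}{\prod_{j<u}j!}.$$
Since $l!(r-1-l)!\ge(r-1)!/2^{r-1}$, each inner product is at least $\Lambda^{-ar}C^{-u}$. The denominator is at most $\Lambda^{u^2/2}$. Thus
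$$\log\det K_U\ge-\tfrac12u^2(1+2a/P)\log\Lambda-O(m^2)=-\Lambda m_a-o(m\Lambda). \tag{5}$$
The data carry at least as much information about $f$ as about $f(U)$. Hadamard's inequality for the posterior covariance of $f(U)$ then gives
$$D(Z)\ge\log\det K_U-\sum_{z\in U}\log s_Z(z)^2. \tag{6}$$
By (5), the right side is at least $\Lambda m_a-o(m\Lambda)$.

4) Take $U$ as above with $P=1$ and $a=0$. The vector $f(U)$ has density at most $(\det K_U)^{-1/2}$ and must lie in a box of volume $(\sigma\Lambda^{C_0})^u$. Apply (5). ∎

In closed loop the design depends on $f$. The following two error bounds allow us to handle this dependence.

**Lemma 3.**

1. Let $Z$ be fixed, and suppose $s_Z\le\theta$ on an interval $J\subset\mathbb X$, where $\theta\ge\sigma$. Then $\max_J|f-\mu_Z|\le\theta\log^3\Lambda$, except with probability at most $\exp(-\frac13\log^2\Lambda)$.
2. Whp, $|f-\mu_Z|\le4\Lambda s_Z+\sigma$ on $\mathbb X$, simultaneously for all designs of at most $\Lambda^2$ points of $\mathbb X$ with data $y_k=f(z_k)+w_k$.

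*Proof.* 1) Interpolate $f-\mu_Z$ at $p$ Chebyshev points of $J$, whose Lebesgue constant is $O(\log p)$ [16]. Each nodal value exceeds $\theta\log\Lambda$ in modulus with probability at most $2\exp(-\frac12\log^2\Lambda)$. By Lemma 1, the remainder exceeds $\sigma$ with probability at most $\sigma^{2-o(1)}$. A union bound gives the claim.

2) Let $f_0=\sum_{j<p}\xi_j\varphi_j$. Whp,
$$\sum_{j<p}\xi_j^2\le\Lambda^2,\qquad\max_{\mathbb X}|f-f_0|\le\sigma,\qquad\sum_{k\le\Lambda^2}w_k^2\le4\sigma^2\Lambda^2.$$
Writing $\mu_Z(x)=\sum_k\gamma_ky_k$, we have
$$s_Z(x)^2=\sum_j\Big(\varphi_j(x)-\sum_k\gamma_k\varphi_j(z_k)\Big)^2+\sigma^2\sum_k\gamma_k^2 .$$
By Cauchy–Schwarz, $f_0$ contributes at most $\Lambda s_Z(x)$ to the error. The terms $(f-f_0)(z_k)+w_k$ contribute at most $3\Lambda s_Z(x)$, and $(f-f_0)(x)$ contributes at most $\sigma$. ∎

### B. Decentralized Variance Triggers

In [1], each agent uses its own posterior mean as its model, with the trigger function
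$$\rho=2\sqrt\beta\,s(x_i)-\max\{c|\tilde x_i|-\sqrt{N-1}\,\underline\eta,\ \underline\eta\},\qquad\underline\eta=2\sqrt\beta\,\sigma, \tag{7}$$
where $s$ is its current posterior standard deviation. We let an event occur as soon as $\rho\ge0$.

After one sample, $\min s\le\sigma$ and the Lipschitz constant of $s$ is bounded below. The condition in [1, Lemma 1] therefore forces its grid parameter to be $O(\sigma)$, so that $\beta\ge2\Lambda-O(1)$. The radius $2N\underline\eta/c$ guaranteed in [1] is thus at least of order $\sigma\sqrt\Lambda$.

We compare (7) with the *$K$-trigger*, which samples at time zero and whenever $s(x_i)$ reaches $K\sigma$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let every agent start without data and use its own posterior mean with the $K$-trigger, where $1\le K\le\Lambda^{1/4}$. Whp, the run is $(c^{-1}K\sigma\log^3\Lambda)$-safe, and each agent takes
$$(1+o(1))\,\frac{m\Lambda}{\log(1+K^2)}$$
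samples on $[0,\infty)$. In particular, the following hold whp.

1. For any $\beta\ge\Lambda$, the trigger (7) produces the same run as $K=1$, with $(\frac12+o(1))m^2\log_2m$ samples per agent.
2. The choice $K=\Lambda^{1/4}$ is $o(\sigma\sqrt\Lambda)$-safe with $(1+o(1))m^2$ samples per agent.

*Proof.* Fix an agent, and let $J_k$ be the component of $\{s_k<K\sigma\}$ containing $z_k$. It exists because $s_k(z_k)<\sigma$. The next sample is an endpoint of $J_k$, and $J_k\subset J_{k+1}$. The design is therefore determined by a word in the letters left and right.

Let $M=2\max_i\int_0^\infty|\dot{\bar x}_i|\,dt/(vt_0)$, which is finite. Call a word admissible if it has at most $M$ changes of letter and its design consists of at most $\Lambda^2$ points of $\mathbb X$. There are at most $\Lambda^C$ admissible words. By Lemma 3.1 and a union bound, whp $|f-\mu_k|\le K\sigma\log^3\Lambda$ on $\overline{J_k}\cap\mathbb X$ for all admissible words and all agents.

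On this event, we show by induction that the actual words remain admissible. Up to the next event, (2) gives the claimed safety radius. The states stay inside $\mathbb X$, since each $\bar x_i$ stays in the convex hull of the initial states. Moreover, (1) gives $\dot x_i=\dot{\bar x}_i+o(1)$. Thus $x_i$ is strictly monotone on $[0,t_0]$, and no letter changes there.

Between two consecutive events with different letters, $x_i$ visits both $x_i(t_0)$ and $x_i(0)$, because the $J_k$ are nested. The variation of $\bar x_i$ over that period is at least $vt_0/2$, so there are at most $M$ changes. Each event adds at least $\log2$ to (3). By Lemma 2.2, the number of events is therefore $O(m\Lambda)=o(\Lambda^2)$. This closes the induction.

The final design has $s_Z\le K\sigma$ on $x_i([0,t_0])$. Lemma 2.2 and Lemma 2.3, with $P=1$ and $a=0$, give
$$\log(1+\sigma^{-2})+(n-1)\log(1+K^2)=D(Z)=(1+o(1))m\Lambda,$$
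which proves the count. Finally, $c|\tilde x_i|\le\sigma\log^3\Lambda<\underline\eta$ along the run with $K=1$. The maximum in (7) then always equals $\underline\eta$, so the two triggers coincide. ∎

**Remark 1.** The lower half of this count needs no restriction on timing or labels. Suppose an agent samples at time zero and then keeps $s(x_i)\le K\sigma$, also just before updates, with $1\le K\le\Lambda^C$. By (3) and Lemma 2.3, it takes at least $(1-o(1))m\Lambda/\log(1+K^2)=\Omega(m^2)$ samples on every $o(1)$-safe run.

### C. A Lower Bound for Arbitrary Regression Methods

A small posterior variance is only a sufficient condition for safety. Prediction errors might cancel in (1), or another model might do better than the posterior mean. The main result shows that neither possibility reduces the order $m^2$. For $q>0$, define
$$G_P(a)=\frac{a}{2(P+2a)},\qquad\Gamma_P(q)=\int_0^\infty\frac{G_P(a)}{(q+a)^2}\,da=\frac{z-1-\log z}{2P(z-1)^2},\quad z=\frac{2q}P, \tag{8}$$
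with the value $1/(4P)$ at $z=1$. The function $G_P$ is chosen so that
$$\tfrac12\Lambda(m-m_a)=G_P(a)\,m^2\log\Lambda. \tag{9}$$

**Theorem 2.** Let Assumptions 1 and 2 hold. Fix $\alpha\ge0$, $b\ge0$, $q\ge\alpha+5$ and
$$0<\nu<\frac q{q+b}\,\Gamma_P(q).$$
For every scheme with label exponent $b$ on a pool of $P$ agents,
$$\Pr\{\text{the run is }\sigma\Lambda^\alpha\text{-safe and the pool takes at most }\nu m^2\text{ samples in }[0,t_0]\}\to0 .$$

The proof has two parts. Lemma 4 shows that the log of a safe run nearly determines $f$ on the path already travelled. A volume argument, in the spirit of data-rate theorems [14], then limits what each record can add.

Put $\epsilon=\sigma\Lambda^\alpha$. Call a run *regular* if it is $\epsilon$-safe, $B(f)\le\log\Lambda$, and it has at most $\Lambda^2$ records in $[0,t_0]$, all with $|w_k|\le\sigma\log\Lambda$. For such a record, let $\tau_k\in[0,t_0]$ be the time at which $\bar x_{i_k}$ is closest to $z_k$. It is determined by the earlier records and $\lambda_k$, and it satisfies
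$$|\tau_k-t_k|\le2\epsilon/v. \tag{10}$$

**Lemma 4.** Fix $a>0$, and let $\Lambda^{-a}\le t\le t_0$. Consider two regular runs with unknown functions $f$ and $f^*$. Suppose they have the same first $k$ records, all taken in $[0,t_0]$, and no further record before time $t-2\epsilon/v$. Then, for every pool member $i$,
$$|f-f^*|\le C\epsilon\Lambda^4/t\quad\text{on }\bar x_i([0,t]).$$

*Proof.* By reflection, assume that $\bar x_i$ increases on $[0,t_0]$. Let $J=\bar x_i([0,t])$, so that $|J|\ge vt$. Lemma 1 gives a polynomial $Q$ of degree at most $\Lambda$ with $|f-f^*-Q|\le\sigma$ on $\mathbb X$. Let $\zeta=\max_J|Q|$. Markov's polynomial inequality [16] gives $|Q'|\le2\Lambda^2\zeta/|J|$ on $J$. After exchanging the runs if necessary, $Q\ge\zeta/2$ on a subinterval of length $|J|/(4\Lambda^2)$.

The points $\bar x_i(\tau_j)$, $j\le k$, cut this subinterval into at most $\Lambda^2+1$ pieces. Let $S$ be the closed middle half of the longest piece. Then $|S|\ge vt/(16\Lambda^4)$ and $\epsilon=o(|S|)$. By safety and (10), the same records are in the log whenever agent $i$ is in $S$ during $[0,t_0]$, in either run. Both runs therefore cross $S$ from left to right with the same fixed model $\hat f$.

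Define the Lipschitz function $\bar v$ on $\bar x_i([0,t_0])$ by $\bar v(\bar x_i)=\dot{\bar x}_i$. For a sufficiently large constant $C_1$, put
$$H=\bar v+f^*-\hat f+C_1\epsilon,\qquad\zeta'=\zeta/2-\sigma-2C_1\epsilon .$$
We may assume $\zeta'>0$, since otherwise the claim holds. By (1) and safety, the two states satisfy
$$\dot x_i^*<H(x_i^*),\qquad\dot x_i\ge H(x_i)+\zeta'$$
while in $S$. The first inequality, applied at the first passage of each point, shows that $H>0$ on $S$.

Let $T^*$ and $T$ be the durations of the first complete crossings, measured from the last preceding visit to the left endpoint. Then
$$T^*\ge\int_S\frac{dx}{H},\qquad T\le\int_S\frac{dx}{H+\zeta'} .$$
Jensen's inequality for the increasing concave map $y\mapsto y/(1+\zeta'y)$, applied to $y=1/H$, yields
$$|S|/T\ge|S|/T^*+\zeta' .$$
By safety, both durations are within $2\epsilon/v$ of the crossing time of $\bar x_i$, which is at least $|S|/V$. Hence $\zeta'\le C\epsilon/|S|$, and the claim follows. ∎

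*Proof of Theorem 2.* The conditions on $B(f)$ and on the noise hold whp. It thus suffices to consider regular runs with $n\le\nu m^2$ records in $[0,t_0]$. Define $a_k\in[0,\infty]$ by $\tau_k=\Lambda^{-a_k}$, and let
$$W(a)=\sum_{k:\,a_k\le a}(q+a_k).$$
Integrating term by term gives
$$\#\{k:a_k<\infty\}=\int_0^\infty\frac{W(a)}{(q+a)^2}\,da. \tag{11}$$

Fix $a>0$ and $\omega\ge0$. Let $\mathcal A$ be the event that the run is regular, $n\le\nu m^2$ and $W(a)\le\omega m^2$. Let $E$ be the set of points of $\mathbb X$ within $2V\Lambda^{-a}$ of the initial state of a pool member. Split $\mathcal A$ according to $n$, the labels, and the cell of $f$ in Lemma 2.1. The number of parts is at most
$$\exp\big(b\nu m^2\log\Lambda+\tfrac12\Lambda m_a+o(m\Lambda)\big). \tag{12}$$

Fix one part. Let $Y\subset\mathbb R^n$ be the set of measurement vectors that occur in it, and let $F_y$ be the set of functions that occur in it together with $y$. These sets, and the set of such pairs $(f,y)$, are analytic and hence universally measurable.

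*The volume of $Y$.* Take two runs in this part whose first $k-1$ measurements agree. They have the same $i_k$, $z_k$ and $a_k$.

- If $a_k>a$, both $k$-th samples are taken in $E$, at most $2\sigma$ apart. The two functions lie in one cell and are $(2\log\Lambda)$-Lipschitz. The $k$-th measurements therefore differ by at most $7\sigma\log\Lambda$.
- If $a_k\le a$, then by (10), Lemma 4 applies to the first $k-1$ records with $t=\tau_k$. Both samples are taken within $C\epsilon$ of $\bar x_{i_k}(\tau_k)$. The measurements therefore differ by at most $C\epsilon\Lambda^{4+a_k}\le\sigma\Lambda^{q+a_k}$.

Given the earlier coordinates, $y_k$ thus lies in an interval of length $\sigma\ell_k$, where $\ell_k$ is $7\log\Lambda$ or $\Lambda^{q+a_k}$, respectively. The number $\ell_k$ depends only on the earlier coordinates. Integrating over $y_n,\dots,y_1$ in turn gives $\int_Y\prod_k(\sigma\ell_k)^{-1}dy\le1$. On $Y$ we have $\prod_k\ell_k\le\Lambda^{\omega m^2}(7\log\Lambda)^{\nu m^2}$, so
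$$\sigma^{-n}\operatorname{vol}(Y)\le\exp\big(\omega m^2\log\Lambda+o(m\Lambda)\big). \tag{13}$$

*The probability of the part.* Lemma 4 with $k=n$ and $t=t_0$ shows that $F_y$ has diameter at most $C\epsilon\Lambda^4$ on $\bar x_i([0,t_0])$. Lemma 2.4 therefore applies to $F_y$. Given $f$, the past and the decision to sample, each measurement has density at most $1/\sigma$. By Fubini's theorem, the part has probability at most
$$\sigma^{-n}\int_Y\Pr\{f\in F_y\}\,dy\le\sigma^{-n}\operatorname{vol}(Y)\exp\big(-\tfrac12m\Lambda+o(m\Lambda)\big). \tag{14}$$
Combining (12)–(14) with (9), we obtain
$$\Pr(\mathcal A)\le\exp\Big(\big(b\nu+\omega-G_P(a)+o(1)\big)m^2\log\Lambda\Big).$$

*Summation over scales.* Fix $\delta>0$. For each fixed $a>0$, the last bound shows that, outside an event of vanishing probability, the runs under consideration satisfy
$$W(a)\ge(G_P(a)-b\nu-\delta)m^2 .$$
The function $W$ is nonnegative and nondecreasing, and $G_P$ increases continuously from $0$ to $1/4$. Finitely many values of $a$ therefore give this inequality for all $a\ge0$, with $2\delta$ in place of $\delta$. By (11),
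$$\nu\ge n/m^2\ge\Gamma_P(q)-(b\nu+2\delta)/q .$$
For small $\delta$, this contradicts the choice of $\nu$. ∎

**Remark 2.** For $P=1$, $b=0$ and radius $\sigma\sqrt\Lambda$, we have $\Gamma_1(11/2)>0.03$. Theorems 1 and 2 then place the optimal number of samples per agent between $0.03m^2$ and $(1+o(1))m^2$. Since $t_0$ may be chosen arbitrarily small, this cost arises at the start of the motion.

### D. Cooperative and Offline Learning

The dependence on $P$ in Theorem 2 is attained by ordinary GP regression with a threshold that starts high. Fix $q>0$, and let the members of a pool share one posterior. Agent $i$ samples at time zero, and again when it first reaches distance $1/\log\Lambda$ from $x_i(0)$. It also samples whenever $s(x_i)$ reaches
$$\theta_i=\begin{cases}\sigma\Lambda^q/(|x_i-x_i(0)|+\sqrt\sigma)&\text{before it reaches that distance},\\ \sigma\Lambda^q&\text{afterwards}.\end{cases} \tag{15}$$
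Simultaneous events are processed one at a time, scheduled samples first, and the condition is rechecked after each.

A threshold sample lies at an endpoint of the component of $\{s<\theta_i\}$ that contains the agent's previous sample. This is therefore a scheme with $5P$ labels and $b=0$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $\alpha>2$ and $0<q<\alpha-2$. Partition the agents into pools, each using its posterior mean and the trigger (15). Whp, the run is $\sigma\Lambda^\alpha$-safe, and a pool of size $P$ takes at most $(\Gamma_P(q)+o(1))m^2$ samples on $[0,\infty)$.

*Proof.* Each threshold sample adds at least $\log2$ to (3). By Lemma 2.2, each log has $o(\Lambda^2)$ records as long as the states are in $\mathbb X$. On the event of Lemma 3.2,
$$|e_i|\le5\Lambda\theta_i\le5\Lambda^{q+1}\sqrt\sigma .$$
By (1) and (2), both $\tilde x$ and $\dot{\tilde x}$ are uniformly $o(1)$. The states thus remain in $\mathbb X$, and on $[0,t_0]$ each moves monotonically with speed in $[v/2,2V]$. In particular, all agents switch thresholds before $t_0$. A second use of (2) gives
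$$\|\tilde x\|_\infty\le5\sigma\Lambda^{q+1}\Big(\frac1c+\int_0^{t_0}\frac{dt}{vt/2+\sqrt\sigma}\Big)\le C\sigma\Lambda^{q+2}\le\sigma\Lambda^\alpha .$$

Now fix a pool. For each threshold sample, write its threshold as $\sigma\Lambda^{q+a_k}$ with $a_k\ge0$, and define $W$ from these $a_k$ as before. Such a sample adds at least $2(q+a_k)\log\Lambda$ to (3).

Fix $a>0$, and let $t_a=\Lambda^{-a}/(4V)$. All threshold samples up to time $t_a$ have $a_k>a$. At that time, $s\le C\sigma\Lambda^{q+a}$ on the $P$ intervals $x_i([t_a/2,t_a])$. These have length at least $vt_a/4$ and are separated by Assumption 2. Lemma 2.3 shows that $D$ has already reached $\Lambda m_a-o(m\Lambda)$. Its final value is at most $(1+o(1))m\Lambda$. By (9),
$$W(a)\le(G_P(a)+o(1))m^2,\qquad\sup_aW(a)\le(\tfrac14+o(1))m^2,$$
with deterministic error terms. By (11) and dominated convergence, there are at most $(\Gamma_P(q)+o(1))m^2$ threshold samples. There are $2P$ other samples. ∎

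**Remark 3.** Fix $\alpha>2$ and $b\ge0$. As $P\to\infty$, formula (8) gives $\Gamma_P(q)\sim\log P/(2P)$, both for fixed $q$ and for $q=\log P$. Taking $q=\log P$ in Theorem 2 shows that the lower and upper constants agree asymptotically. The optimal total for $N$ cooperating agents is thus
$$(1+o(1))\,\frac{\log N}{2N}\,m^2,$$
where $N\to\infty$ after $\sigma\to0$. Decentralized agents need $\Theta(Nm^2)$ samples in total, so pooling saves a factor of order $N^2/\log N$.

For fixed $N$, even the pooled count has order $m^2$. The last theorem gives the offline benchmark.

**Theorem 4.** Let Assumptions 1 and 2 hold, and fix $\alpha>0$ and $\gamma\in(0,\frac12)$. If all agents use the posterior mean from $\lceil(1+\gamma)m\rceil$ Chebyshev points of $\mathbb X$, then the run is $\sigma\Lambda^\alpha$-safe whp. If some agent uses a fixed locally Lipschitz model computed from at most $(\frac12-\gamma)m$ samples at prescribed points of $\mathbb X$, then the run is $\sigma\Lambda^\alpha$-safe with probability tending to zero.

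*Proof.* By Lemma 1 and the bound on the Lebesgue constant, the polynomial interpolating the noisy data has mean squared error $O(\sigma^2\log^2\Lambda)$ at every point. The posterior variance is no larger. Lemma 3.1 and (2) give the safety radius $O(\sigma\log^4\Lambda)$.

For the converse, whp $B(f)\le\log\Lambda$ and the $n$ measurements lie in $Y=[-2\log\Lambda,2\log\Lambda]^n$. Two safe runs with the same measurements use the same model, so the proof of Lemma 4 applies with $k=0$ and $t=t_0$. Then (14) bounds the remaining probability of safety by $\exp(n\Lambda-\frac12m\Lambda+o(m\Lambda))$, which tends to zero. ∎

## IV. Numerical Example

The preceding results are asymptotic, but (6) also gives an explicit bound at moderate noise. Let $\sigma\le1$. Suppose an agent samples at time zero and then keeps $s(x_i)\le\sigma$, also just before updates, while it travels $L$ length scales. Its $n$ samples satisfy $D(Z)\le2\Lambda+n\log2$ by (3).

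Let $U$ consist of $u=\lfloor L/\Delta\rfloor+1$ points on the path with spacing $\Delta$. Scaling rows and columns turns $K_U$ into a Vandermonde matrix, which gives
$$\det K_U=\prod_{j=1}^{u-1}\big(1-\exp(-j\Delta^2)\big)^{u-j}.$$
Substituting into (6), we obtain
$$n\log2\ge\lfloor L/\Delta\rfloor\Big(2\Lambda+\sum_{j\ge1}\log\big(1-\exp(-j\Delta^2)\big)\Big).$$

The simulations of [1] use $\sigma=0.01$ and length scale $0.05$. For $\Delta=2/3$, the series exceeds $-2.36$. Travelling a distance $d$ therefore requires
$$n\ge9.88\,\lfloor30d\rfloor .$$
A path of length $0.54$ already needs more than the 150 samples that the offline baseline of [1] uses for the whole domain of length 3.

Agent 2 in [1] travels more than $0.4$, for which the bound gives $n\ge119$, while 100 events are reported. That run thus cannot have kept $s(x_i)\le\sigma$ throughout. Checking the trigger only at discrete time steps would explain the difference.

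## V. Conclusion

For scalar agents with a squared exponential prior, fixed gains and generic initial states, all-time safety near a vanishing noise level costs $\Theta(m)$ samples offline. At the accuracy of [1], it costs $\Theta(m^2)$ samples for the best online scheme with finite labels and an empty initial log. The trigger of [1] is within a factor $\Theta(\log m)$ of this optimum, and raising its threshold removes that factor. For $\alpha>2$, pooling the data of $N$ agents saves a further factor of order $N^2/\log N$, but the quadratic gap remains for each fixed $N$.

The lower bounds do not cover triggers that pass unlimited information through exact sampling locations and also let the posterior variance grow. Whether such a trigger can help the ordinary posterior mean remains open, as does the case of vector-valued states.
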